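\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\bs}{\boldsymbol}
\newcommand{\col}{\operatorname{col}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\title{\bf Asymptotically Exact KKT Round Complexity of Distributed Proximal Methods on Every Undirected Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed Halpern Peaceman--Rachford (dHPR) method of Feng, Sun, Yuan and Zhang reduces the Karush--Kuhn--Tucker residual of a non-smooth convex problem at the rate $O(1/k)$. This paper determines how many communication rounds are needed to bring the consensus and stationarity parts of that residual below $\epsilon_P$ and $\epsilon_D$, when the primal and dual solutions have norms at most $R_x$ and $R_w$. On every connected network of $N\ge2$ agents with a symmetric mixing matrix $W$, the worst case over all dimensions is
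\[
\sqrt{\mathrm{SDP}(W)/N}\;\big(R_x/\epsilon_P+R_w/\epsilon_D\big)
\]
up to an additive constant depending only on $W$. Here $\mathrm{SDP}(W)$ is the Goemans--Williamson relaxation of the maximum cut. The lower bound covers all randomized methods, with arbitrary messages, whose local proximal calls are bounded in number and norm independently of the dimension. Given the proximal mapping of each local objective, the bound is attained by parallel copies of a variant of dHPR with agent-specific penalties, and a single copy loses a factor of at most $1.21$. On a star, dHPR itself without restarts can lose a factor of $\sqrt N/2$ for every constant penalty.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies the number of communication rounds that $N$ agents need in order to solve the distributed optimization problem (DOP)
\begin{equation}\label{eq:dop}
\min_{x\in\mb R^p}\quad\sum_{i=1}^N F_i(x),\qquad F_i(x):=f_i(A_ix)+r_i(x),
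\end{equation}
where the matrix $A_i$ and the proper closed convex functions $f_i$ and $r_i$ are accessible only to agent $i$.

Proximal splitting methods such as PG-EXTRA \cite{pgextra} and NIDS \cite{nids} solve \eqref{eq:dop} for smooth $f_i$, with Karush--Kuhn--Tucker (KKT) residual bounds of order $1/\sqrt k$. Building on Halpern acceleration \cite{lieder,kim,sun}, Feng, Sun, Yuan and Zhang \cite{dhpr} proposed dHPR and proved non-ergodic $O(1/k)$ bounds for the KKT residual and the dual objective error. Their step sizes and constants depend on the largest eigenvalue of $I-W$, where $W$ is the mixing matrix. It is natural to ask whether the rate can be improved, and whether that eigenvalue is the right network parameter.

Existing lower bounds do not answer the second question. For the objective error of non-smooth DOPs, the number of rounds is known up to constant factors for methods obeying a linear span condition \cite{arjevani,scaman,kovalev}; the dependence on the spectral gap is established there on specially chosen graphs. Bounds of the right order are also known for randomized methods with proximal oracles \cite{woodworth}, for affinely constrained problems \cite{ouyang}, and for two-agent saddle problems \cite{luo}. For particular algorithms, Liu et al.\ \cite{liu} showed that the KKT residual of reflected Halpern iterations need not be $o(1/k)$, and Chen et al.\ \cite{chen} showed that ergodic ADMM does not reach $O(1/k)$.

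The closest result with an exact constant is due to Park and Ryu \cite{park}: the Halpern iteration is optimal when the only information is a black-box nonexpansive operator. A distributed method has more freedom. Its agents may use different proximal steps, make many local calls between two rounds, and exploit the fact that their operators are subdifferentials. Table~\ref{tab:comparison} summarizes the comparison.

\begin{table}[htbp]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
\textbf{Work}&\textbf{Methods covered}&\textbf{Metric}&\textbf{Precision}\\
\midrule
\cite{arjevani,scaman,kovalev}&Distributed, span condition&Objective error&Constant factor\\
\cite{park}&Black-box fixed point&Fixed-point residual&Exact\\
\cite{dhpr}&dHPR&KKT residual&Upper bound only\\
\textbf{This work}&\textbf{Distributed, randomized}&\textbf{KKT residual}&\textbf{Additive constant}\\
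\bottomrule
\end{tabular}
\caption{Selected complexity results. The last row holds for each fixed network, with separate primal and dual tolerances, under the assumptions of Section~\ref{sec:prob}.}
\label{tab:comparison}
\end{table}

We show that the right parameter is the semidefinite relaxation of the maximum cut \cite{delorme,gw}. Under Assumptions~\ref{ass:graph}--\ref{ass:method} below, our contributions are the following.
\begin{enumerate}
\item \textbf{A lower bound on every network.} From an optimal vector solution of the relaxation we build piecewise linear instances that require $\kappa-O_W(1)$ rounds, where $\kappa$ is the quantity displayed in the abstract. The same instances bound the dual objective error from below.
\item \textbf{A matching upper bound.} The dual solution of the relaxation assigns a penalty to each agent. Given the proximal mappings of the $F_i$, parallel copies of the resulting variant of dHPR need at most $\kappa$ rounds plus the diameter of the graph. One copy, which sends one vector per round, needs at most $1.21\kappa$ rounds.
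\item \textbf{The room for improvement in dHPR.} For $f_i\equiv0$, dHPR with the best constant penalty for each instance attains the leading term $\kappa$ for all tolerances if and only if the relaxation equals its eigenvalue bound. This is the case on vertex-transitive networks. On a star, the loss can exceed $\sqrt N/2$.
\end{enumerate}

Several ingredients are borrowed. Splitting a chain of constraints among agents comes from \cite{arjevani,woodworth}, and hiding it by flat regions and a random rotation comes from \cite{woodworth}. Agent-specific steps are a form of diagonal preconditioning \cite{pock,latafat}, and semidefinite programs have been used before to design splitting methods \cite{bassett}. The new parts are the chain built from the max-cut vectors, a term that forces one of the two residuals to be large, and the choice of penalties that meets the resulting bound.

Section~\ref{sec:prob} defines the network parameter and the class of methods. Section~\ref{sec:main} states the upper and lower bounds, Section~\ref{sec:dhpr} applies them to dHPR, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

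\vspace{1em}
\noindent\textbf{Notations.}
Bold letters denote stacked vectors, as in $\bs x=\col(x_1,\ldots,x_N)\in\mb R^{Np}$. For an $N\times N$ matrix $L$ we write $\bs L=L\otimes I_p$, and $L^\dagger$ is its pseudoinverse. For $\mc M\succeq0$, let $\ip{u}{v}_{\mc M}=\ip{u}{\mc Mv}$, with seminorm $\|\cdot\|_{\mc M}$. We write $F^*$ for the conjugate of $F$, $\prox_{\tau F}=(I+\tau\partial F)^{-1}$, and $[a]_+=\max\{a,0\}$.

\section{Problem Formulation}\label{sec:prob}

This section introduces the network parameter, the accuracy measure and the admissible methods.

\subsection{The Communication Graph}

\begin{assumption}\label{ass:graph}
The graph is undirected and connected, with $N\ge2$ nodes. The matrix $W$ is symmetric and doubly stochastic, and for $i\ne j$ we have $W_{ij}>0$ exactly when $\{i,j\}$ is an edge.
\end{assumption}

Let $L:=I-W$, $\bs U:=\sqrt{\bs L}$ and $\lambda:=\lambda_{\max}(L)\le2$, and let $\Delta$ be the diameter of the graph. Define
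\begin{equation}\label{eq:sdp}
T:=\max_{y_i\in\mb R^N,\ \|y_i\|=1}\ \sum_{i,j}L_{ij}\ip{y_i}{y_j}
=\min_{\Diag(d)\succeq L}\ \sum_{i}d_i,\qquad \nu:=\frac TN.
\end{equation}
The max-cut relaxation of \cite{delorme,gw} with edge weights $W_{ij}$ has the value $\mathrm{SDP}(W)=T/4$. In terms of the Gram matrix of the $y_i$, the two problems in \eqref{eq:sdp} are strictly feasible dual semidefinite programs, so their values agree and are attained. Fix optimal $y_1,\ldots,y_N$ and $d$, and let $D:=\Diag(d)$. Then $d_i\ge L_{ii}>0$, and complementary slackness gives
\begin{equation}\label{eq:cs}
\sum_{j}L_{ij}y_j=d_iy_i\quad\text{for all }i,\qquad\text{and hence}\qquad\sum_id_iy_i=0.
\end{equation}
Orthonormal $y_i$ and the feasible choices $d_i=\lambda$ and $d_i=2L_{ii}$ show that
\begin{equation}\label{eq:nubounds}
\tr L/N\le\nu\le\min\{\lambda,\ 2\tr L/N\}.
\end{equation}
The additive constant in our lower bound is
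\begin{equation}\label{eq:chi}
\chi:=\sqrt{\ip{m}{L^\dagger m}/T},\qquad m:=(d_1-T,\,d_2,\ldots,d_N)^\top.
\end{equation}
The vector $m$ is nonzero, its entries sum to zero, and $\|m\|^2\le2T^2$. Thus $0<\chi\le2\sqrt{N/\lambda_2}$, where $\lambda_2$ is the smallest positive eigenvalue of $L$.

\subsection{KKT Residuals and Distributed Methods}

As in \cite{dhpr}, consensus is imposed by $\bs U\bs x=\bs0$, with multiplier $\bs w$. Fix $R_x,R_w,\epsilon_P,\epsilon_D>0$.

\begin{assumption}\label{ass:kkt}
There are $\bs x^*=\col(x^*,\ldots,x^*)$ and $\bs w^*$ with $\|\bs x^*\|\le R_x$ and $\|\bs w^*\|\le R_w$ such that $\bs g^*:=-\bs U\bs w^*$ satisfies $g_i^*\in\partial F_i(x^*)$ for all $i$.
\end{assumption}

For a pair $(\bs x,\bs g)$ with $g_i\in\partial F_i(x_i)$, the two parts of the KKT residual are
\[
\mc P:=\|\bs U\bs x\|,\qquad \mc D:=\min_{\bs w}\|\bs g+\bs U\bs w\|=\frac1{\sqrt N}\Big\|\sum_ig_i\Big\|,
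\]
and the dual objective error is
\[
h:=\sum_iF_i^*(g_i)-\sum_iF_i^*(g_i^*)=\sum_iF_i^*(g_i)+\min_x\sum_iF_i(x).
\]
We call the pair \emph{accurate} if $\mc P\le\epsilon_P$ and $\mc D\le\epsilon_D$. Put
\begin{equation}\label{eq:kappa}
\alpha:=\frac{\sqrt\nu R_x}{2\epsilon_P},\qquad\beta:=\frac{\sqrt\nu R_w}{2\epsilon_D},\qquad\kappa:=\alpha+\beta.
\end{equation}

A \emph{method with $k$ rounds} consists of $k+1$ local phases. Between consecutive phases, each agent sends arbitrary messages to its neighbors. Within a phase, agent $i$ makes adaptive calls to its oracle. A call $(\zeta,\tau)\in\mb R^p\times(0,\infty)$ returns
\[
x=\prox_{\tau F_i}(\zeta),\qquad g=(\zeta-x)/\tau\in\partial F_i(x),\qquad F_i(x).
\]
At the end, each agent outputs one of the pairs $(x,g)$ returned by its oracle. Any pair with $g\in\partial F_i(x)$ can be put in this form by the call $(x+g,1)$. The agents know $W$, $p$, the radii and the tolerances, and they may share random bits. We impose one restriction.

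\begin{assumption}\label{ass:method}
On instances satisfying Assumption~\ref{ass:kkt}, each agent makes at most $Q$ calls per phase, each with $\|\zeta\|\le B$. The constants $Q$ and $B$ are arbitrary but do not depend on $p$.
\end{assumption}

The \emph{round complexity} $K$ is the least $k$ for which some such method, in every dimension and on every instance satisfying Assumption~\ref{ass:kkt}, outputs an accurate pair with probability at least $1/2$.

\section{wHPR: A weighted HPR method and its optimality}\label{sec:main}

We first present the algorithm, then its complexity, and finally the matching lower bound.

\subsection{wHPR}

Algorithm~\ref{alg:whpr} gives agent $i$ the proximal step $\sigma/d_i$. Its $n$-th pair $(\bar{\bs x}^n,\bar{\bs g}^n)$ is available after $n-1$ rounds.

\begin{algorithm}
\caption{wHPR: A weighted HPR method for solving the DOP \eqref{eq:dop}}
\label{alg:whpr}
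\begin{algorithmic}[1]
\Require The weights $d_i$ from \eqref{eq:sdp}, a penalty $\sigma>0$, and $\bs x^0=\bs s^0=\bs0$.
\For{$k=0,1,\ldots$} (for all agents $i$ in parallel)
\State $\phi_i^k=x_i^k-(\sigma/d_i)s_i^k$
\State $\bar x_i^{k+1}=\prox_{(\sigma/d_i)F_i}(\phi_i^k)$,\quad $\bar g_i^{k+1}=(d_i/\sigma)(\phi_i^k-\bar x_i^{k+1})$
\State $\bar s_i^{k+1}=s_i^k+\sigma^{-1}\sum_jL_{ij}(2\bar x_j^{k+1}-x_j^k)$
\State $(x_i^{k+1},s_i^{k+1})=\frac{k+1}{k+2}\big(2\bar x_i^{k+1}-x_i^k,\ 2\bar s_i^{k+1}-s_i^k\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[Connection with dHPR]\label{rmk:dhpr}
Suppose that $f_i\equiv0$ and $A_i=0$. If every $d_i$ is replaced by $\lambda$, then Algorithm~\ref{alg:whpr} is dHPR \cite[Alg.~2]{dhpr} started at zero, with $\lambda_U=\lambda$ and penalty $\sigma/\lambda$. For general $f_i$, Algorithm~\ref{alg:whpr} treats the proximal mapping of $F_i$ as a local computation, whereas dHPR uses those of $f_i$ and $r_i$ separately. Our lower bound applies to both kinds of access, because its instances have $F_i=r_i$.
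\end{remark}

\subsection{Complexity Analysis}

We parametrize the penalty by the increasing function
\[
\sigma(q):=\frac{\sqrt\nu R_x}{2R_w}\Big(q-\frac1q\Big),\qquad q>1,
\]
and set $\sigma_-:=\sigma(\kappa/\alpha)$ and $\sigma_+:=\sigma((\kappa+\beta)/\alpha)$. The next theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{ass:graph}--\ref{ass:kkt} hold. For $n\ge1$, let $\mc P$, $\mc D$ and $h$ be evaluated at the pair $(\bar{\bs x}^n,\bar{\bs g}^n)$ of Algorithm~\ref{alg:whpr}.
\begin{enumerate}
\item[(i)] For $\sigma=\sigma(q)$,
\[
\mc P\le q\,\frac{\sqrt\nu R_x}{2n},\qquad \mc D\le\frac{q+1}{q-1}\,\frac{\sqrt\nu R_w}{2n},\qquad -R_x\mc D\le h\le R_w\mc P.
\]
\item[(ii)] Let $n_*:=\frac12\big(\kappa+\sqrt{\kappa^2+4\alpha\beta}\big)\le\frac{1+\sqrt2}2\kappa$. For $\sigma=\sigma(n_*/\alpha)$, the pair is accurate whenever $n\ge n_*$.
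\item[(iii)] There is a $\sigma\in[\sigma_-,\sigma_+]$, depending on the instance and on $n$, for which
\[
\max\{\mc P/\epsilon_P,\ \mc D/\epsilon_D\}\le\kappa/n.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Local weights]
The proof uses only $D\succeq L$ and $\nu=\tr D/N$. The agents can therefore avoid solving \eqref{eq:sdp} by taking $d_i=2L_{ii}$. By \eqref{eq:nubounds}, this multiplies $\kappa$ by at most $\sqrt2$.
\end{remark}

\subsection{A Matching Lower Bound}

The following theorem is our main result. Its proof is given in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{ass:graph} holds. Consider a method with $k$ rounds satisfying Assumption~\ref{ass:method}; its messages may even be delivered to all agents. Let $\mc F$ be the set of instances, in all dimensions, that satisfy Assumption~\ref{ass:kkt} and have $f_i\equiv0$, $A_i=0$ and finite piecewise linear convex $r_i$.
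\begin{enumerate}
\item[(i)] If $k<\kappa-\chi-1$, then for every $\eta>0$ there is an instance in $\mc F$ on which the output is accurate with probability at most $\eta$.
\item[(ii)] For every $k\ge0$,
\[
\sup_{\mc F}\ \mb E|h|\ge\frac{\sqrt\nu R_xR_w}{4(k+1+\chi)}.
\]
\end{enumerate}
\end{theorem}

The vectors of the relaxation enter as follows. The hard instance has one block $\mb R\times\mb R^N$ for each phase. In that phase, agent $i$ discovers the direction $(1,y_i)$ of the block, but it needs the direction $(1,-y_i)$ to reach the next block. These directions are orthogonal precisely because $\|y_i\|=1$, so the agent must wait for a round. Identity \eqref{eq:cs} then gives the exact norm of the multiplier.

The instance-dependent penalty in Theorem~\ref{thm:upper}(iii) can be found by running a finite grid of penalties in parallel. This yields the round complexity.

\begin{theorem}\label{thm:exact}
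Under Assumption~\ref{ass:graph}, for all $R_x,R_w,\epsilon_P,\epsilon_D>0$,
\[
\kappa-\chi-1\le K\le\kappa+\Delta,\qquad\text{where}\quad
\kappa=\sqrt{\frac{\mathrm{SDP}(W)}N}\Big(\frac{R_x}{\epsilon_P}+\frac{R_w}{\epsilon_D}\Big).
\]
The upper bound is attained by a deterministic method. That method also gives each agent its block of a vector $\bs s$ in the range of $\bs U$ with $\|\bs g+\bs s\|=\mc D$.
\end{theorem}

\begin{remark}[The spectral gap]
The spectral gap does not appear in $\kappa$, and all-to-all communication does not reduce the leading term. The reason is that the quantities $\|\bs U\bs x\|$ and $\|\bs w^*\|$, which we take from \cite{dhpr}, already account for poor connectivity. Theorem~\ref{thm:exact} does not determine the complexity for other measures, such as the unweighted distance to consensus.
\end{remark}

\section{Consequences for dHPR}\label{sec:dhpr}

Throughout this section $f_i\equiv0$ and $A_i=0$. We start dHPR at zero and take $\lambda_U=\lambda$, the smallest value allowed in \cite{dhpr} and the one used in its experiments. Here $\sigma$ denotes the penalty of dHPR. The proofs are in Appendix~\ref{app:dhpr}.

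\subsection{Tightness of the Complexity Bounds}

In this setting the variable $\bs z$ of \cite{dhpr} vanishes, and the residual mapping used there reduces to
\[
\mc R(\bs s,\bs v,\bs x)=\big(\bs U\bs x,\ \prox_r(\bs v+\bs x)-\bs x,\ \bs s+\bs v\big),\qquad r(\bs x)=\sum_ir_i(x_i),
\]
where $\sum_is_i=0$. Suppose that some KKT point satisfies
\begin{equation}\label{eq:R0}
\|\bs x^*\|^2/\sigma+\sigma\lambda\|\bs w^*\|^2\le R_0^2.
\end{equation}
Then \cite[Thm.~2]{dhpr}, with $\mc S_z=\lambda I$, gives the following bounds at iterate $k+1$:
\[
\|\mc R\|\le\frac{C_\sigma R_0}{k+1},\qquad |h|\le\frac{4R_0^2}{k+1},\qquad C_\sigma:=2\sqrt{\sigma\lambda}+\frac1{\sqrt\sigma}.
\]
For $k\ge\chi$, neither bound can be improved by more than an absolute constant times $\sqrt{\lambda/\nu}$.

\begin{corollary}\label{cor:tight}
Suppose that Assumption~\ref{ass:graph} holds, and fix $\sigma,R_0,\eta>0$. Consider a method with $k$ rounds that obeys the limits of Assumption~\ref{ass:method} on the instances satisfying \eqref{eq:R0}.
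\begin{enumerate}
\item[(i)] Suppose that the agents output arbitrary triples $(s_i,v_i,x_i)$, bounded independently of $p$, with $\sum_is_i=0$. Then on some such instance, with probability at least $1-\eta$,
\[
\|\mc R(\bs s,\bs v,\bs x)\|\ge\sqrt{\frac\nu\lambda}\ \frac{C_\sigma R_0}{8(k+1+\chi)}.
\]
\item[(ii)] If the agents output oracle pairs, then the supremum of $\mb E|h|$ over such instances is at least $\sqrt{\nu/\lambda}\,R_0^2/(8(k+1+\chi))$.
\end{enumerate}
\end{corollary}

\subsection{Effect of the Topology}

The factor $\sqrt{\lambda/\nu}$ is a real loss of dHPR, as the next proposition shows.

\begin{proposition}\label{pro:slow}
Suppose that Assumption~\ref{ass:graph} holds, and let $n<\sqrt{\lambda R_xR_w/(\epsilon_P\epsilon_D)}$. There is an instance with $p=2$ satisfying Assumption~\ref{ass:kkt} on which, for every constant $\sigma>0$, none of the first $n$ pairs of dHPR without restarts is accurate.
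\end{proposition}

When $R_x/\epsilon_P=R_w/\epsilon_D$, the threshold in Proposition~\ref{pro:slow} equals $\sqrt{\lambda/\nu}\,\kappa$. Conversely, if $\nu=\lambda$, then $d_i=\lambda$ is optimal in \eqref{eq:sdp}, and Theorem~\ref{thm:upper} applies to dHPR by Remark~\ref{rmk:dhpr}. Hence dHPR with the best constant penalty for each instance attains the leading term $\kappa$ for all tolerances if and only if $\nu=\lambda$. We give two families of examples.
\begin{itemize}
\item \textbf{Vertex-transitive networks.} Suppose that the permutations preserving $W$ act transitively, as for complete graphs, cycles, tori and hypercubes with equal edge weights. The projector onto the top eigenspace of $L$ then has constant diagonal. After rescaling, it is a feasible Gram matrix in \eqref{eq:sdp} with value $N\lambda$. Thus $\nu=\lambda$.
\item \textbf{Bipartite networks.} Taking $y_i=\pm y$ on the two sides gives $\nu=2\tr L/N$, so the local weights $d_i=2L_{ii}$ are optimal. On a star, the weight rule of \cite[Sec.~4.1]{dhpr} puts $1/N$ on every edge. Then $\lambda=1$ and $\nu=4(N-1)/N^2$, so $\sqrt{\lambda/\nu}>\sqrt N/2$.
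\end{itemize}

\section{Conclusion}\label{sec:conclusion}

We determined the dimension-free number of rounds that distributed proximal methods with bounded queries need to meet separate consensus and stationarity tolerances. The answer holds on every connected undirected network, up to an additive constant depending on the network. The primal solution of the max-cut relaxation gives the hard instance, and the dual solution gives the optimal penalties. The method attaining the exact leading constant uses long messages. It remains open whether the factor $(1+\sqrt2)/2$ can be removed when each agent makes one proximal call and sends one vector per round.

\appendix

\section{Proof of Main Theorems}

\subsection{The Upper Bound}\label{app:upper}

Write $\sigma\bs s^k=\bs U\bs w^k$ with $\bs w^0=\bs0$, and let $\bs u=(\bs x,\bs w)$. Lines 2--4 of Algorithm~\ref{alg:whpr} map $\bs u$ to the point $\bar{\bs u}=(\bar{\bs x},\bar{\bs w})$ determined by
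\begin{equation}\label{eq:step}
\bs D\bar{\bs x}+\sigma\bar{\bs g}=\bs D\bs x-\bs U\bs w,\qquad\bar g_i\in\partial F_i(\bar x_i),\qquad\bar{\bs w}=\bs w+\bs U(2\bar{\bs x}-\bs x).
\end{equation}
Put $G_\sigma(\bs u):=\bs u-\bar{\bs u}$ and $\bs e^k:=G_\sigma(\bs u^k)$. The algorithm becomes $\bs u^{k+1}=\frac{k+1}{k+2}(\bs u^k-2\bs e^k)$ with $\bs u^0=\bs0$. Since $D\succeq L$, we have
\begin{equation}\label{eq:M}
\mc M:=\begin{bmatrix}\bs D&-\bs U\\-\bs U&I\end{bmatrix}\succeq0,\qquad\text{and by \eqref{eq:step},}\qquad
\mc MG_\sigma(\bs u)=\begin{pmatrix}\sigma\bar{\bs g}+\bs U\bar{\bs w}\\-\bs U\bar{\bs x}\end{pmatrix}.
\end{equation}
For two points $\bs u,\bs u'$, it follows that
\begin{equation}\label{eq:mono}
\ip{G_\sigma(\bs u)-G_\sigma(\bs u')}{\bar{\bs u}-\bar{\bs u}'}_{\mc M}=\sigma\ip{\bar{\bs g}-\bar{\bs g}'}{\bar{\bs x}-\bar{\bs x}'}\ge0.
\end{equation}
Thus $G_\sigma$ and $I-2G_\sigma$ are nonexpansive in $\|\cdot\|_{\mc M}$. Moreover, $G_\sigma$ vanishes at $\bs u^*:=(\bs x^*,\sigma\bs w^*)$.

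We need three lemmas. The first is the known potential estimate for the Halpern iteration (cf.\ \cite{lieder,kim,park}), whose short proof we include.

\begin{lemma}\label{lem:halpern}
For $n\ge1$, we have $n\|\bs e^{n-1}\|_{\mc M}^2\le-\ip{\bs e^{n-1}}{\bar{\bs u}^n}_{\mc M}\le-\ip{\bs e^{n-1}}{\bs u^*}_{\mc M}$.
\end{lemma}
\begin{proof}
Let $V_k:=(k+1)\big(k\|\bs e^k\|_{\mc M}^2+\ip{\bs e^k}{\bs u^k}_{\mc M}\big)$, so that $V_0=0$. The increment has the two expressions
\[
\bs u^{k+1}-\bs u^k=-\frac{\bs u^{k+1}}{k+1}-2\bs e^k=-\frac{\bs u^k+2(k+1)\bs e^k}{k+2}.
\]
Pairing the first with $\bs e^{k+1}$ and the second with $\bs e^k$ gives
\[
V_k-V_{k+1}=(k+1)(k+2)\Big(\ip{\bs e^{k+1}-\bs e^k}{\bs u^{k+1}-\bs u^k}_{\mc M}-\|\bs e^{k+1}-\bs e^k\|_{\mc M}^2\Big),
\]
which is nonnegative by \eqref{eq:mono}. Hence $V_{n-1}\le0$. This is the first inequality, since $\bar{\bs u}^n=\bs u^{n-1}-\bs e^{n-1}$. The second is \eqref{eq:mono} with $\bs u'=\bs u^*$.
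\end{proof}

The second lemma explains why only the trace of $D$ matters.

\begin{lemma}\label{lem:trace}
If $\mc M\bs e=(\bs a,\bs b)$, then $\|\sum_ia_i\|^2/T+\|\bs b\|^2\le\|\bs e\|_{\mc M}^2$.
\end{lemma}
\begin{proof}
Let $\xi:=\sum_ia_i/T$ and $\bs v:=(\col(\xi,\ldots,\xi),\bs b)$. Since $\bs U\col(\xi,\ldots,\xi)=\bs0$, the left-hand side equals both $\|\bs v\|_{\mc M}^2$ and $\ip{\bs e}{\bs v}_{\mc M}$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:lip}
Fix $n$. On $[\sigma_-,\sigma_+]$, the residuals $\mc P$ and $\mc D$ of the $n$-th pair are Lipschitz functions of $\sigma$, and the queries $\bs\phi^k$ are bounded. The constants depend neither on $p$ nor on the instance satisfying Assumption~\ref{ass:kkt}.
\end{lemma}
\begin{proof}
Let $\rho^2:=\nu R_x^2+\sigma_+^2R_w^2\ge\|\bs u^*\|_{\mc M}^2$. By nonexpansiveness and induction, $\|\bs u^k-\bs u^*\|_{\mc M}\le\rho$. By \eqref{eq:step}, the first block of $\mc M(\bs u^k-\bs u^*)$ is
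\[
\bs a:=\bs D(\bar{\bs x}^{k+1}-\bs x^*)+\sigma(\bar{\bs g}^{k+1}-\bs g^*).
\]
The Cauchy--Schwarz inequality with the vector $(\bs D^{-1}\bs a,\bs0)$ gives $\|\bs a\|_{\bs D^{-1}}\le\rho$. The two terms of $\bs a$ have a nonnegative $\bs D^{-1}$-inner product, so $\sigma\|\bar{\bs g}^{k+1}-\bs g^*\|_{\bs D^{-1}}\le\rho$. Also $\sigma\|\bs g^*\|_{\bs D^{-1}}\le\sigma\|\bs w^*\|\le\rho$, because $\bs U\bs D^{-1}\bs U\preceq I$. Therefore
\[
\sigma\|\bar{\bs g}^{k+1}\|_{\bs D^{-1}}\le2\rho,\qquad
\|\bs\phi^k\|_{\bs D}=\|\bs a+\bs D\bs x^*+\sigma\bs g^*\|_{\bs D^{-1}}\le3\rho.
\]

Now apply \eqref{eq:step} at the same point $\bs u^k$ with another penalty $\sigma'$, and mark the result by primes. Then $\bs D(\bar{\bs x}-\bar{\bs x}')=\sigma'\bar{\bs g}'-\sigma\bar{\bs g}$, and monotonicity gives
\[
\|\bar{\bs x}-\bar{\bs x}'\|_{\bs D}^2\le(\sigma'-\sigma)\ip{\bar{\bs g}}{\bar{\bs x}-\bar{\bs x}'}.
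\]
Since $\bar{\bs w}-\bar{\bs w}'=2\bs U(\bar{\bs x}-\bar{\bs x}')$, we obtain
\[
\|G_\sigma(\bs u^k)-G_{\sigma'}(\bs u^k)\|_{\mc M}=\|\bar{\bs x}-\bar{\bs x}'\|_{\bs D}\le\vartheta:=2\rho|\sigma-\sigma'|/\sigma_-.
\]
The $\mc M$-distance between the runs with penalties $\sigma$ and $\sigma'$ thus grows by at most $2\vartheta$ per iteration, and their vectors $\bs e^{n-1}$ differ by at most $2n\vartheta$. Lemma~\ref{lem:trace}, applied to this difference, shows that $\mc P$ and $\sigma\mc D/\sqrt\nu$ are Lipschitz with constant $4n\rho/\sigma_-$. Finally, $\sigma\mc D$ is bounded by the estimate on $\bar{\bs g}$ above, and $\sigma\ge\sigma_->0$. Hence $\mc D$ is Lipschitz too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:halpern} and \ref{lem:trace} and by \eqref{eq:M},
\begin{equation}\label{eq:disc}
n\Big(\frac{\sigma^2\mc D^2}\nu+\mc P^2\Big)\le-\sigma\ip{\bar{\bs g}^n}{\bs x^*}+\sigma\ip{\bs U\bar{\bs x}^n}{\bs w^*}\le\sigma(R_x\mc D+R_w\mc P).
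\end{equation}

(i) Let $\theta:=(q-1/q)/2=\sigma R_w/(\sqrt\nu R_x)$ and $a:=\sqrt\nu R_x/(2n)$. Inequality \eqref{eq:disc} says that $(\sigma\mc D/\sqrt\nu,\,\mc P)$ lies in the disc with center $a(1,\theta)$ and radius $a\sqrt{1+\theta^2}$. The bounds on $\mc P$ and $\mc D$ follow from
\[
\theta+\sqrt{1+\theta^2}=q,\qquad\frac{1+\sqrt{1+\theta^2}}\theta=\frac{q+1}{q-1}.
\]
The subgradient inequalities for the $F_i^*$ give
\[
\ip{\bs x^*}{\bar{\bs g}^n}\le h\le\ip{\bar{\bs x}^n}{\bar{\bs g}^n}+\ip{\bs U\bar{\bs x}^n}{\bs w^*}.
\]
Here $\sigma\ip{\bar{\bs x}^n}{\bar{\bs g}^n}=\ip{\bs e^{n-1}}{\bar{\bs u}^n}_{\mc M}\le0$ by Lemma~\ref{lem:halpern}, which proves the bounds on $h$.

(ii) Write $X:=\mc P/\epsilon_P$ and $Y:=\mc D/\epsilon_D$. Part (i) reads
\begin{equation}\label{eq:XY}
X\le\frac{\alpha q}n,\qquad Y\le\frac\beta n\cdot\frac{q+1}{q-1}.
\end{equation}
Since $n_*^2-\kappa n_*-\alpha\beta=0$, both right-hand sides equal $n_*/n$ at $q=n_*/\alpha$. The bound on $n_*$ follows from $4\alpha\beta\le\kappa^2$.

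(iii) The left-hand side of \eqref{eq:disc} is at least $2n\sigma\mc P\mc D/\sqrt\nu$. Hence
\[
nXY\le\alpha Y+\beta X\le\kappa\max\{X,Y\},
\]
and so $\min\{X,Y\}\le\kappa/n$ for every $\sigma$. The sets $\{\sigma:X\le\kappa/n\}$ and $\{\sigma:Y\le\kappa/n\}$ therefore cover $[\sigma_-,\sigma_+]$. They are closed in this interval by Lemma~\ref{lem:lip}. By \eqref{eq:XY}, the first contains $\sigma_-$ and the second contains $\sigma_+$. An interval is connected, so the two sets intersect in it.
\end{proof}

\subsection{The Lower Bound}\label{app:lower}

Let $n:=k+1$, and consider the Euclidean space
\[
E:=\mb R\oplus(\mb R\oplus\mb R^N)^n\oplus\mb R,\qquad p_0:=\dim E.
\]
Number its blocks $0,\ldots,n+1$, and let $e_j$ be the unit vector of the summand $\mb R$ in block $j$. For $1\le j\le n$, let $y_{ij}$ be the copy of $y_i$ in the summand $\mb R^N$ of block $j$. Set $Y_i:=\sum_{j=1}^ny_{ij}$ and $\omega:=\sqrt{2/\chi}$, and define
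\begin{gather*}
a_{ij}:=e_j+y_{ij},\qquad b_{ij}:=e_j-y_{ij}\qquad(1\le j\le n),\\
b_{i0}:=b:=\omega e_0,\qquad a_{i,n+1}:=a:=\omega e_{n+1}.
\end{gather*}
For each fixed $i$, these $2n+2$ vectors are pairwise orthogonal. By \eqref{eq:cs}, $\col(d_iY_i)=\bs L\col(Y_i)$. Together with \eqref{eq:sdp} and \eqref{eq:chi}, this gives
\begin{equation}\label{eq:norms}
\|\col(d_iY_i)\|_{\bs L^\dagger}^2=nT,\qquad\|\col(m_ib)\|_{\bs L^\dagger}^2=\|\col(m_ia)\|_{\bs L^\dagger}^2=2\chi T.
\end{equation}
The three vectors in \eqref{eq:norms} lie in the range of $\bs U$. They involve disjoint blocks of $E$, so they are orthogonal in the $\bs L^\dagger$-inner product.

Let $t,t_*,\gamma,\gamma_*,\delta,c$ be positive numbers with
\begin{equation}\label{eq:params}
\gamma_*\le\gamma,\qquad(n+1)\delta\le t_*,\qquad\frac\gamma{\gamma_*}[t-t_*]_++(n+1)\delta\le c\le t-\delta.
\end{equation}
Define
\begin{align*}
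\ell_{ij}(x)&:=\ip{b_{ij}-a_{i,j+1}}{x}-\delta\qquad(0\le j\le n),\\
\psi(x)&:=\max\big\{0,\ \gamma(t-\ip bx),\ \gamma_*(c-\ip{b-a}x)\big\}.
\end{align*}
The hard instance is
\begin{equation}\label{eq:hard}
F_i(x)=r_i(x):=2T\gamma\sum_{j=0}^n[\ell_{ij}(x)]_++\mathbf 1_{\{i=1\}}T\psi(x).
\end{equation}
Given a linear isometry $O:E\to\mb R^p$, we also consider the functions $F_i\circ O^\top$ on $\mb R^p$. They are given by the same formulas, with each vector replaced by its image under $O$. The next two lemmas therefore hold for them as well.

\begin{lemma}\label{lem:solution}
The instance \eqref{eq:hard} has optimal value $T\gamma_*(c-(n+1)\delta)$ and a KKT point with
\[
\|\bs x^*\|\le t_*\sqrt{N(n+\chi)},\qquad\|\bs w^*\|=2\gamma_*\sqrt{T(n+\chi)}.
\]
\end{lemma}
\begin{proof}
Let $t_j:=t_*-j\delta\in[0,t_*]$ and
\[
x^*:=\frac{t_0}\omega e_0+\sum_{j=1}^nt_je_j+\frac{t_{n+1}}\omega e_{n+1}.
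\]
Then $\|x^*\|^2\le t_*^2(n+\chi)$, and every $\ell_{ij}(x^*)$ is zero. By \eqref{eq:params}, the third piece of $\psi$ attains the maximum at $x^*$, with value $\gamma_*(c-(n+1)\delta)$. Since $0\le\gamma_*d_i\le2T\gamma$, the set $\partial F_i(x^*)$ contains
\[
g_i^*:=\gamma_*d_i\sum_{j=0}^n(b_{ij}-a_{i,j+1})-\mathbf 1_{\{i=1\}}T\gamma_*(b-a)=\gamma_*\big(m_i(b-a)-2d_iY_i\big).
\]
These vectors sum to zero, so $x^*$ is optimal and we may take $\bs w^*:=-\bs U^\dagger\bs g^*$. By \eqref{eq:norms}, $\|\bs w^*\|^2=\gamma_*^2(4\chi T+4nT)$.
\end{proof}

For $1\le l\le n$, let $H_i^l\subset E$ be the span of the blocks $0,\ldots,l-1$ and the vector $a_{il}$. Let
\[
S_i^l:=\{b_{ij},\,a_{i,j+1}:\ l\le j\le n\}.
\]
These are the directions that agent $i$ can and cannot see in phase $l$. They satisfy
\begin{equation}\label{eq:nested}
S_i^l\perp H_i^l,\qquad H_{i'}^{l'}\subset H_i^l\quad\text{for all agents $i,i'$ and all }l'<l.
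\end{equation}
Let $F_i^l$ be obtained from $F_i$ by deleting the terms with $j\ge l$ and the third piece of $\psi$. It depends only on the projection of its argument onto $H_i^l$, and it does not depend on $c$.

Call $x$ \emph{$(i,l)$-small} if $|\ip vx|\le\delta/3$ for all $v\in S_i^l$. At such a point, $\ell_{ij}(x)<0$ for all $j\ge l$. Moreover, by \eqref{eq:params},
\[
\gamma_*(c-\ip{b-a}x)<\gamma_*(t-\ip bx)\le\gamma[t-\ip bx]_+.
\]
Consequently,
\begin{equation}\label{eq:local}
F_i=F_i^l\quad\text{in a neighborhood of every $(i,l)$-small point.}
\end{equation}

\begin{lemma}\label{lem:residual}
Suppose that each $x_i$ is $(i,n)$-small and $g_i\in\partial F_i(x_i)$. Then
\[
\mc D\ge\frac{T\gamma}{\sqrt{N(n+\chi/2)}}\qquad\text{or}\qquad\mc P\ge\frac{\sqrt T\,(t-(n+1)\delta)}{2\sqrt{n+\chi/2}}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:local},
\[
g_i=\sum_{j=0}^{n-1}\mu_{ij}(b_{ij}-a_{i,j+1})-\mathbf 1_{\{i=1\}}\theta T\gamma b,\qquad\mu_{ij}\in[0,2T\gamma],\quad\theta\in[0,1].
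\]
Here $\mu_{ij}=2T\gamma$ if $\ell_{ij}(x_i)>0$, and $\theta=1$ if $\ip b{x_1}<t$. For $0\le l\le n$, let $\xi_l:=e_0/\omega+e_1+\cdots+e_l$. Then $\|\xi_l\|^2\le n+\chi/2$, $\ip b{\xi_l}=1$, and $\ip{b_{ij}-a_{i,j+1}}{\xi_l}=\mathbf 1_{\{j=l\}}$. Thus
\[
\Big\langle\sum_ig_i,\,\xi_n\Big\rangle=-\theta T\gamma,\qquad
\Big\langle\sum_ig_i,\,\xi_l\Big\rangle=\sum_i\mu_{il}-\theta T\gamma\quad(l<n).
\]
If $\ip b{x_1}<t$, or if $\ell_{il}(x_i)>0$ for some $i$ and some $l<n$, then one of these numbers has absolute value at least $T\gamma$. This gives the bound on $\mc D$.

Otherwise, $\ip b{x_1}\ge t$ and $\ell_{ij}(x_i)\le0$ for all $i$ and all $j<n$. Sum the latter inequalities over $j$, using $\sum_{j<n}(b_{ij}-a_{i,j+1})=b-b_{in}-2Y_i$. Since $|\ip{b_{in}}{x_i}|\le\delta$, we get
\[
\ip{2Y_i-b}{x_i}\ge-(n+1)\delta.
\]
Multiply by $d_i$, sum over $i$, and add $T\ip b{x_1}\ge Tt$. With $\pi_i:=2d_iY_i-m_ib$, the result is
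\[
T(t-(n+1)\delta)\le\ip{\bs\pi}{\bs x}\le\|\bs\pi\|_{\bs L^\dagger}\|\bs U\bs x\|.
\]
By \eqref{eq:norms}, $\|\bs\pi\|_{\bs L^\dagger}^2=4T(n+\chi/2)$, which gives the bound on $\mc P$.
\end{proof}

It remains to show that a method produces only small points. We may assume that it is defined, and obeys the limits $Q$ and $B$, for every sequence of oracle answers. Enforcing this does not change its behavior on instances satisfying Assumption~\ref{ass:kkt}. Let $O$ be a uniformly random isometry, independent of the random bits of the method. In the \emph{real run}, agent $i$ has the oracle of $F_i\circ O^\top$. In the \emph{ideal run}, it has the oracle of $F_i^l\circ O^\top$ during phase $l$.

\begin{lemma}\label{lem:rotation}
Let $\mc E$ be the event that, in the ideal run, every query of each agent $i$ in each phase $l$ is $(i,l)$-small. Then $\mb P(\mc E)\to1$ as $p\to\infty$. On $\mc E$, the real and ideal runs coincide, and each output $x_i$ is $(i,n)$-small.
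\end{lemma}
\begin{proof}
Fix $i$, $l$ and a position in $\{1,\ldots,Q\}$. Let $\zeta$ be the corresponding query in the ideal run, with $\zeta=0$ if that call is not made. The oracle of $F_i^l\circ O^\top$ is determined by the restriction $O|_{H_i^l}$. By \eqref{eq:nested}, so are the oracles of all agents in earlier phases. Hence $\zeta$ is a function of this restriction and the random bits, even with all-to-all messages.

Condition on both, and let $v\in S_i^l$. Since $v\perp H_i^l$, the vector $Ov/\|v\|$ is uniform on the unit sphere of $(OH_i^l)^\perp$, a space of dimension at least $p-p_0$. Therefore
\[
\mb E\ip{Ov}\zeta^2\le\frac{(2+\omega^2)B^2}{p-p_0}.
\]
Markov's inequality and a union bound over at most $2Nn^2Q$ choices give
\[
1-\mb P(\mc E)\le\frac{18Nn^2Q(2+\omega^2)B^2}{\delta^2(p-p_0)}.
\]

Suppose that $\mc E$ occurs. The ideal answer $x$ to a query $\zeta$ satisfies $x-\zeta\in OH_i^l$, so $x$ is $(i,l)$-small too. By \eqref{eq:local}, the real and ideal functions have the same value and subdifferential at $x$. Thus $x$ is also the real proximal point, and the two runs coincide by induction over the calls. Finally, an $(i,l)$-small point is $(i,n)$-small, because $S_i^n\subset S_i^l$.
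\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In both parts, let
\[
t_*:=\frac{R_x}{\sqrt{N(n+\chi)}},\qquad\gamma_0:=\frac{R_w}{2\sqrt{T(n+\chi)}}.
\]
By Lemma~\ref{lem:solution}, the instance belongs to $\mc F$ whenever \eqref{eq:params} holds and $\gamma_*\le\gamma_0$.

(i) Take
\[
t:=2\epsilon_P\sqrt{\frac{n+\chi}T},\qquad\gamma:=\frac{\epsilon_D\sqrt{N(n+\chi)}}T,\qquad\gamma_*:=\min\{\gamma_0,\gamma\}.
\]
Then
\[
\frac{t_*}t+\frac{\gamma_0}\gamma=\frac{\alpha+\beta}{n+\chi}>1.
\]
Since $t_*>0$, we also have $t_*/t+\gamma_*/\gamma>1$, and hence $(\gamma/\gamma_*)[t-t_*]_+<t$. So \eqref{eq:params} holds with $c=t-\delta$ for all small $\delta$. The two bounds in Lemma~\ref{lem:residual} become
\[
\epsilon_D\sqrt{\frac{n+\chi}{n+\chi/2}}\qquad\text{and}\qquad\epsilon_P\sqrt{\frac{n+\chi}{n+\chi/2}}\Big(1-\frac{(n+1)\delta}t\Big).
\]
Fix $\delta$ so small that they exceed $\epsilon_D$ and $\epsilon_P$, respectively. By Lemma~\ref{lem:rotation}, the output is not accurate on $\mc E$, and $\mb P(\mc E)\ge1-\eta$ for large $p$. Averaging over $O$ gives one fixed isometry with the required property.

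(ii) Take $t=t_*$, $\gamma=\gamma_*=\gamma_0$ and $\delta<t/(n+2)$. Both $c=(n+1)\delta$ and $c=t-\delta$ satisfy \eqref{eq:params}. The two instances have the same ideal run. On $\mc E$ they therefore give the same outputs and the same values
\[
F_i^*(g_i)=\ip{g_i}{x_i}-F_i(x_i).
\]
By Lemma~\ref{lem:solution}, their optimal values differ by $T\gamma(t-(n+2)\delta)$, and on $\mc E$ so do their errors $h$. For one of the two values of $c$, it follows that
\[
\mb E|h|\ge\tfrac12\,\mb P(\mc E)\,T\gamma\,(t-(n+2)\delta),
\]
where the expectation includes $O$. The supremum over $\mc F$ is at least this large. Let $p\to\infty$ and then $\delta\to0$, and note that $T\gamma t=\sqrt\nu R_xR_w/(2(n+\chi))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The lower bound follows from Theorem~\ref{thm:lower}(i) with $\eta<1/2$.

For the upper bound, let $n:=\lfloor\kappa\rfloor+1$, so that $\kappa/n<1$. By Theorem~\ref{thm:upper}(iii) and Lemma~\ref{lem:lip}, there is a finite grid in $[\sigma_-,\sigma_+]$, independent of $p$ and of the instance, that always contains a penalty whose $n$-th pair is accurate. Run Algorithm~\ref{alg:whpr} for all grid points in parallel. This takes $\lfloor\kappa\rfloor$ rounds, and Assumption~\ref{ass:method} holds by Lemma~\ref{lem:lip}. In $\Delta$ further rounds, every agent learns all the final pairs. The agents select the first accurate one and set $s_i:=\frac1N\sum_jg_j-g_i$.
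\end{proof}

\section{Proof of the Results on dHPR}\label{app:dhpr}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
If $R_x^2/\sigma+\sigma\lambda R_w^2=R_0^2$, then Assumption~\ref{ass:kkt} implies \eqref{eq:R0}.

(i) Choose such radii with the largest sum. By the Cauchy--Schwarz inequality,
\[
R_x+R_w=R_0\sqrt{\sigma+\frac1{\sigma\lambda}}\ge\frac{C_\sigma R_0}{\sqrt{5\lambda}}.
\]
Let each agent make the additional call $(x_i+v_i,1)$ and output its answer. This gives $\tilde{\bs x}=\prox_r(\bs x+\bs v)$ and $\bs g=\bs v-(\tilde{\bs x}-\bs x)$. Since $\lambda\le2$ and $\sum_is_i=0$, the residuals of this pair satisfy
\begin{align*}
\mc P&\le\|\bs U\bs x\|+\sqrt\lambda\,\|\tilde{\bs x}-\bs x\|\le\sqrt3\,\|\mc R\|,\\
\mc D&\le\|\bs s+\bs v\|+\|\tilde{\bs x}-\bs x\|\le\sqrt3\,\|\mc R\|.
\end{align*}
Let $\epsilon_P=\epsilon_D$ be $\sqrt3$ times the claimed bound. Then $\kappa\ge4(k+1+\chi)/\sqrt{15}>k+1+\chi$, and Theorem~\ref{thm:lower}(i) applies.

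(ii) Apply Theorem~\ref{thm:lower}(ii) with $R_x=R_0\sqrt{\sigma/2}$ and $R_w=R_0/\sqrt{2\sigma\lambda}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:slow}]
Choose $\epsilon_1>\epsilon_D$ and $\epsilon_2>\epsilon_P$ with $n^2\le\lambda R_xR_w/(\epsilon_1\epsilon_2)$. Let $\varphi\in\mb R^N$ satisfy $L\varphi=\lambda\varphi$ and $\sqrt\lambda\|\varphi\|=\epsilon_2$. Put $\mu:=\lambda R_w/\epsilon_2$ and
\[
r_i(x',x''):=\frac{\epsilon_1}{\sqrt N}\Big|x'-\frac{R_x}{\sqrt N}\Big|+\mu|\varphi_i|\,|x''-\varphi_i|.
\]
Assumption~\ref{ass:kkt} holds with $x^*=(R_x/\sqrt N,0)$ and $g_i^*=(0,-\mu\varphi_i)$, since $\sum_i\varphi_i=0$ and $\mu\|\varphi\|/\sqrt\lambda=R_w$. With $\bs\phi^k=\bs x^k-\sigma\bs s^k$, dHPR computes
\[
\bar{\bs x}^{k+1}=\prox_{\sigma r}(\bs\phi^k),\qquad\bar{\bs s}^{k+1}=\bs s^k+\frac1{\sigma\lambda}\bs L(2\bar{\bs x}^{k+1}-\bs x^k),
\]
followed by Line 5 of Algorithm~\ref{alg:whpr}. The two coordinates evolve independently.

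In the first coordinate, all agents agree and $\bs s^k=\bs0$. As long as $k+1\le R_x/(\sigma\epsilon_1)$, induction gives
\[
x_i^k=\frac{k\sigma\epsilon_1}{\sqrt N},\qquad\bar x_i^{k+1}=\frac{(k+1)\sigma\epsilon_1}{\sqrt N},\qquad\bar g_i^{k+1}=-\frac{\epsilon_1}{\sqrt N}.
\]
For these iterates, $\mc D\ge\epsilon_1>\epsilon_D$.

In the second coordinate, we claim that as long as $k+1\le\sigma\mu$, the vector $\bs x^k$ is a multiple of $\varphi$, $\bs\phi^k=-k\varphi$, and $\bar{\bs x}^{k+1}=\varphi$. The first two statements hold for $k=0$. They imply the third, because $|\phi_i^k-\varphi_i|=(k+1)|\varphi_i|\le\sigma\mu|\varphi_i|$. Then $\bs x^{k+1}$ is again a multiple of $\varphi$, and $L\varphi=\lambda\varphi$ gives $\bar{\bs x}^{k+1}-\sigma\bar{\bs s}^{k+1}=\bs\phi^k-\varphi$. Hence
\[
\bs\phi^{k+1}=\frac{k+1}{k+2}(\bs\phi^k-2\varphi)=-(k+1)\varphi,
\]
which proves the claim. For these iterates, $\mc P\ge\epsilon_2>\epsilon_P$.

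The product of the two thresholds $R_x/(\sigma\epsilon_1)$ and $\sigma\mu$ is at least $n^2$. For every $\sigma$, one of them is therefore at least $n$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{pgextra} W. Shi, Q. Ling, G. Wu, and W. Yin, ``A proximal gradient algorithm for decentralized composite optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~63, 2015.
\bibitem{nids} Z. Li, W. Shi, and M. Yan, ``A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates,'' \emph{IEEE Trans. Signal Process.}, vol.~67, 2019.
\bibitem{lieder} F. Lieder, ``On the convergence rate of the Halpern-iteration,'' \emph{Optim. Lett.}, vol.~15, 2021.
\bibitem{kim} D. Kim, ``Accelerated proximal point method for maximally monotone operators,'' \emph{Math. Program.}, vol.~190, 2021.
\bibitem{sun} D. Sun, Y. Yuan, G. Zhang, and X. Zhao, ``Accelerating preconditioned ADMM via degenerate proximal point mappings,'' \emph{SIAM J. Optim.}, vol.~35, 2025.
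\bibitem{dhpr} Z. Feng, D. Sun, Y. Yuan, and G. Zhang, ``dHPR: A distributed Halpern Peaceman--Rachford method for non-smooth distributed optimization problems,'' arXiv:2511.10069, 2025.
\bibitem{arjevani} Y. Arjevani and O. Shamir, ``Communication complexity of distributed convex learning and optimization,'' in \emph{NeurIPS}, 2015.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' in \emph{NeurIPS}, 2018.
\bibitem{kovalev} D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, ``Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks,'' arXiv:2405.18031, 2024.
\bibitem{woodworth} B. Woodworth and N. Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
\bibitem{ouyang} Y. Ouyang and Y. Xu, ``Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems,'' \emph{Math. Program.}, vol.~185, 2021.
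\bibitem{luo} R. Luo, A. Rodomanov, and S. U. Stich, ``Efficient gradient methods for distributed saddle problems,'' arXiv:2605.18604, 2026.
\bibitem{liu} B. Liu, J. Cao, W. Yin, and Z. Wen, ``Restarted reflected Halpern acceleration for augmented primal-dual methods,'' arXiv:2606.16552, 2026.
\bibitem{chen} K. Chen, D. Sun, Y. Yuan, G. Zhang, and X. Zhao, ``ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound,'' arXiv:2608.16610, 2026.
\bibitem{park} J. Park and E. K. Ryu, ``Exact optimal accelerated complexity for fixed-point iterations,'' in \emph{ICML}, 2022.
\bibitem{delorme} C. Delorme and S. Poljak, ``Laplacian eigenvalues and the maximum cut problem,'' \emph{Math. Program.}, vol.~62, 1993.
\bibitem{gw} M. X. Goemans and D. P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol.~42, 1995.
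\bibitem{pock} T. Pock and A. Chambolle, ``Diagonal preconditioning for first order primal-dual algorithms in convex optimization,'' in \emph{ICCV}, 2011.
\bibitem{latafat} P. Latafat, N. M. Freris, and P. Patrinos, ``A new randomized block-coordinate primal-dual proximal algorithm for distributed optimization,'' \emph{IEEE Trans. Automat. Control}, vol.~64, 2019.
\bibitem{bassett} R. L. Bassett and P. Barkley, ``Optimal design of resolvent splitting algorithms,'' arXiv:2407.16159, 2024.
\end{thebibliography}

\end{document}
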